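\documentclass{birkjour}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cplus}{{\C^{+}}}
\newcommand{\cminus}{{\C^{-}}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\dA}{\mathbf A}
\newcommand{\dB}{\mathbf B}
\newcommand{\dC}{\mathbf C}
\newcommand{\dD}{\mathbf D}
\newcommand{\ud}{\,{\mathrm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\res}[1]{\mathrm{res}(#1)}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
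\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title[Spectrally minimal passive realizations]{Spectrally minimal passive realizations of Schur functions on the right half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\varphi$ be an operator Schur function on the right half-plane which extends holomorphically to a larger connected open set $\Omega$. We determine when $\varphi$ has a minimal passive realization with no spectrum in $\Omega$. A Szeg\H{o} condition on $1-\|\varphi\|$ is sufficient, and under this condition $\varphi$ is also a corner of a bi-inner function holomorphic on $\Omega$. The condition is necessary for matrix functions that are strictly contractive at some point of $\Omega\cap i\R$. We also identify the best exponential decay rate among the passive realizations of a given Schur function, and we show that a minimal passive realization has exactly the corresponding growth bound. The state spaces are constructed between those of the two de Branges-Rovnyak models.
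\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The state-space theory of a rational matrix function
$$
  \varphi(\mu)=D+C(\mu-A)^{-1}B
$$
rests on two classical facts. If the realization is minimal, i.e., controllable and observable, then the eigenvalues of $A$ are the poles of $\varphi$, with the same multiplicities. If moreover $\varphi$ is contractive on the right half-plane $\cplus$, then the Kalman-Yakubovich-Popov lemma provides a norm on the state space which makes the system $\dot x=Ax+Bu$, $y=Cx+Du$ \emph{passive}:
$$
  \frac{\mathrm d}{\mathrm dt}\|x(t)\|^2\le\|u(t)\|^2-\|y(t)\|^2 .
$$
One model thus accounts for the energy balance, the singularities and the rate of decay.

Now let $\cU$ and $\cY$ be separable Hilbert spaces, and let $\cS(\cplus;\cU,\cY)$ be the Schur class of contractive holomorphic $\cB(\cU,\cY)$-valued functions on $\cplus$. Every $\varphi$ in this class has a passive realization \cite{AN96}. Ball, Kurula, Staffans and Zwart \cite{BKSZ} constructed two canonical ones, a controllable model and an observable model. Their state spaces $\cH_c$ and $\cH_o$ have the reproducing kernels
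\begin{equation}\label{eq:kernels}
  K_c(\mu,\lambda)=\frac{1-\varphi(\overline\mu)^*\varphi(\overline\lambda)}{\mu+\overline\lambda},\qquad
  K_o(\mu,\lambda)=\frac{1-\varphi(\mu)\varphi(\lambda)^*}{\mu+\overline\lambda}.
\end{equation}
In these models the link between spectrum and singularities can be lost entirely. If $\varphi$ is scalar and $\|\varphi\|_\infty<1$, then both state spaces are renormed copies of $H^2$, and both spectra fill the closed left half-plane, even if $\varphi$ is entire. Passing to the minimal part changes nothing unless $\varphi$ has a pseudocontinuation \cite{DSS}.

Minimal realizations of an irrational function need not be similar, so one may look for a better one. The problem of \emph{spectral minimality}, which goes back to Baras, Brockett and Fuhrmann \cite{BBF}, asks for a minimal realization with no more spectrum than the transfer function forces. In this article we determine when such a realization can be passive.

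Throughout, $\varphi\in\cS(\cplus;\cU,\cY)$, and $\Omega\subset\C$ is a connected open set which contains $\cplus$ and to which $\varphi$ has a single-valued holomorphic extension. We put $\Omega_0:=\Omega\cap i\R$ and $\Omega_-:=\Omega\cap\cminus$, where $\cminus$ is the open left half-plane. We call $\Omega$ \emph{attainable} if $\varphi$ has a passive realization whose main operator $A$ has resolvent set $\res A\supset\Omega$. No regularity of $\partial\Omega$ and no growth bound for $\varphi$ on $\Omega$ is assumed. In particular, $\Omega$ may be a maximal domain of holomorphy. In that case $\Omega\subset\res A$ forces $\Omega$ to be a component of $\res A$, and this is what we mean by spectral minimality.

\begin{thm}\label{T:szego}
The following claims are true:
\begin{enumerate}
\item Suppose that
\begin{equation}\label{eq:szego}
  \int_\R\frac{\log\big(1-\|\varphi(i\omega)\|\big)}{1+\omega^2}\ud\omega>-\infty .
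\end{equation}
Then $\varphi$ has a minimal, strongly bi-stable, passive realization with $\Omega\subset\res A$. Moreover, $\varphi$ is the upper left corner of a bi-inner function which extends holomorphically to $\Omega$.

\item Let $\cU$ and $\cY$ be finite-dimensional. Then $\Omega$ is attainable if and only if there are operator Schur functions $\psi$ and $\chi$ such that
\begin{equation}\label{eq:minorants}
  \psi^*\psi\le1-\varphi^*\varphi\quad\text{and}\quad\chi\chi^*\le1-\varphi\varphi^*\quad\text{a.e.\ on }i\R,
\end{equation}
with equality in both a.e.\ on $\Omega_0$.

\item Let $\cU$ and $\cY$ be finite-dimensional, and let $\|\varphi(i\omega_0)\|<1$ for some $i\omega_0\in\Omega_0$. Then $\Omega$ is attainable if and only if \eqref{eq:szego} holds.
\end{enumerate}
\end{thm}

For scalar $\varphi$ it follows that $\Omega$ is attainable precisely when \eqref{eq:szego} holds or $|\varphi|=1$ on $\Omega_0$. Condition \eqref{eq:szego} makes no reference to $\Omega$. Hence, for a matrix function, if one point $i\omega_0$ with $\|\varphi(i\omega_0)\|<1$ can be removed from the spectrum of a passive realization, then so can any domain $\Omega$ of holomorphy.

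\begin{cor}\label{C:kalman}
The following claims are true:
\begin{enumerate}
\item A matrix Schur function which is meromorphic on $\C$ and satisfies \eqref{eq:szego} has a minimal passive realization whose spectrum is exactly the set of poles. Each pole is an eigenvalue, and its algebraic multiplicity is the McMillan degree of the principal part at that pole.
\item Let $G$ be a holomorphic $\cB(\cU,\cY)$-valued function on a connected open set, and suppose that this set contains a half-plane $\re\mu>\alpha$ on which $G$ is bounded. Then $G$ has a minimal well-posed realization with no spectrum in that set.
\end{enumerate}
\end{cor}

The criterion in Theorem \ref{T:szego}.2 fails in infinite dimensions; see Example \ref{ex:diag}. To state the general one, write $f^\#(\mu):=f(-\overline\mu)^*$ and
$$
  W(\mu):=\bbm{1&-\varphi^\#(\mu)\\-\varphi(\mu)&1}\quad\text{on }\cU\oplus\cY .
$$
This function is holomorphic on $\Omega_-$. It is also defined a.e.\ on $i\R$, where it is nonnegative and gives the seminorm $\|v\|_W^2:=\frac1{2\pi}\int_\R(Wv,v)(i\omega)\ud\omega$. For $\mu\in\Omega_-$, let $r(\mu)$ be the least constant such that
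\begin{equation}\label{eq:rdef}
  2|\re\mu|\,\big|\big(W(\mu)v(\mu),w(-\overline\mu)\big)\big|\le r(\mu)\,\|v\|_W\|w\|_W
\end{equation}
for all $v\in H^2(\cminus;\cU\oplus\cY)$ and $w\in H^2(\cplus;\cU\oplus\cY)$, with $r(\mu):=\infty$ if there is none. We also need the main operator $A_o$ of the observable model and the \emph{past/future map} $\Gamma:\cH_c\to\cH_o$, which are recalled in Section \ref{sec:background}.

\begin{thm}\label{T:general}
The following conditions are equivalent:
\begin{enumerate}
\item The set $\Omega$ is attainable.
\item There is a minimal passive realization of $\varphi$ with $\Omega\subset\res A$.
\item The $\cB(\cH_c,\cH_o)$-valued function $F(\mu):=(\mu-A_o)^{-1}\Gamma$ extends holomorphically from $\cplus$ to $\Omega$.
\item The function $r$ is bounded on $K\cap\cminus$ for every compact $K\subset\Omega$.
\item The function $\varphi$ is the upper left corner of an operator Schur function $\Theta$ which extends holomorphically to $\Omega$ and is unitary on $\Omega_0$.
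\end{enumerate}
Suppose that these conditions hold and that \eqref{eq:minorants} can be satisfied with equality a.e.\ on all of $i\R$. Then the realization in 2 can be chosen strongly bi-stable, and $\Theta$ can be chosen bi-inner.
\end{thm}

In continuous time the spectrum does not determine the decay of a semigroup, and so the decay rate is a separate question. Let $\delta(\varphi)\in[0,\infty]$ be the supremum of those $\varepsilon\ge0$ for which the semigroup of some passive realization of $\varphi$ has norm $O(e^{-\varepsilon t})$. Write $\C_{-\varepsilon}:=\{\mu\mid\re\mu>-\varepsilon\}$, and let $\sup\emptyset:=0$.

\begin{thm}\label{T:decay}
The following claims are true:
\begin{enumerate}
\item The number $\delta(\varphi)$ is the supremum of those $\varepsilon>0$ for which $\varphi$ extends holomorphically to $\C_{-\varepsilon}$ with $r$ bounded on the strip $-\varepsilon<\re\mu<0$.
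\item Some minimal passive realization of $\varphi$ has growth bound $-\delta(\varphi)$. If $\Omega$ is attainable and contains $\C_{-\delta(\varphi)}$, then this realization can be chosen with $\Omega\subset\res A$.
\item If $\|\varphi\|_\infty<1$, then $\delta(\varphi)$ is the supremum of those $\varepsilon>0$ for which $\varphi$ has a bounded holomorphic extension to $\C_{-\varepsilon}$.
\item Let $\varphi$ be scalar. Let $\psi$ be outer with $|\psi|^2=1-|\varphi|^2$ on $i\R$ if \eqref{eq:szego} holds, and let $\psi=0$ otherwise. Then $\delta(\varphi)$ is the supremum of those $\varepsilon>0$ for which $\varphi$ has a bounded holomorphic extension to $\C_{-\varepsilon}$ and, for some constant $M$,
\begin{equation}\label{eq:scalardecay}
  \big|1-\varphi(\mu)\varphi^\#(\mu)\big|\le M\,|\psi^\#(\mu)|^2,\qquad-\varepsilon<\re\mu<0 .
\end{equation}
\end{enumerate}
\end{thm}

Spectral minimality has been proved earlier for realizations with special structure. These include restricted shift realizations of strictly noncyclic functions \cite{BBF,Fuh}, normal symmetric systems \cite{BF}, and completely $J$-positive systems of finite order \cite{GO}; see also \cite[Ch.\ 9]{Sta}. Mityagin \cite{Mit} realized holomorphic operator functions on prescribed open sets, with no requirement of passivity or of semigroup generation. Salamon \cite{Sal} obtained well-posed realizations with no control of the spectrum outside a half-plane. Corollary \ref{C:kalman}.2 gives both properties at once.

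On the passive side, Arov \cite{Aro} treated functions with a pseudocontinuation by Darlington synthesis, and the extremal minimal passive realizations are studied in \cite{AKP}. Arov and Staffans \cite{AS08} proved that $\varphi$ has a strongly bi-stable passive realization and a bi-inner dilation whenever $1-\varphi^*\varphi$ and $1-\varphi\varphi^*$ have spectral factors. Theorem \ref{T:general} says exactly when this can be done without creating singularities in $\Omega$. By Theorem \ref{T:szego}.2, for matrix functions with such factors it always can.

The proofs have two independent parts. In Section \ref{sec:factor} we turn a continuation of $F$ into a passive realization whose state space lies between $\cH_c$ and $\cH_o$. Both models of \cite{BKSZ} enter the definition of its norm. In Section \ref{sec:continuation} we show that the size of $F$ beyond the imaginary axis is governed by $r$. The theorems are proved in Sections \ref{sec:minimal} and \ref{sec:decay}, and Section \ref{sec:examples} contains three examples.

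Several of the tools are borrowed. Spaces of holomorphic vector functions are standard in local spectral theory \cite{AE}, and the weight $W$ comes from Pavlov's symmetric form of the functional model; see \cite{NV}. Lemma \ref{L:average} is an elementary case of the Carleman-Levinson-Sj\"oberg principle \cite{Dom}. The use of a midpoint space to obtain bi-stability follows \cite{AS08}, and Section \ref{sec:decay} uses the resolvent argument from the Gearhart-Pr\"uss theorem \cite{Pru}.

\medskip\noindent{\bf Notation.}
\begin{description}
\item[$H^2_\pm$] The (vector-valued) Hardy spaces over $\C^\pm$, normed as subspaces of $L^2(i\R,\mathrm d\omega/2\pi)$. Evaluation at $\mu$ has norm $(2|\re\mu|)^{-1/2}$.
\item[$T(t)$] The semigroup generated by $A$, and likewise with subscripts or primes. It is \emph{strongly stable} if $T(t)\to0$ strongly as $t\to\infty$, and \emph{strongly bi-stable} if also $T(t)^*\to0$ strongly.
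\item[$\mathrm da$] Area measure on $\C$.
\end{description}

\section{Background on passive system nodes}\label{sec:background}

\subsection{The internal Cayley transform}

Realizations are system nodes in the sense of \cite[Sect.\ 3]{BKSZ}. The following facts can be found in \cite[Rem.\ 3.3 and Sect.\ 6.1]{BKSZ} and \cite[Chs.\ 11--12]{Sta}.

The transfer function $\widehat{\mathfrak D}$ of a system node is holomorphic on $\res A$. If $1\in\res A$, then the node is determined by the bounded operators
$$
\begin{aligned}
  \dA&=(1+A)(1-A)^{-1},&\quad\dB&=\sqrt2\,(1-A|_\cX)^{-1}B,\\
  \dC&=\sqrt2\,C(1-A)^{-1},&\quad\dD&=\widehat{\mathfrak D}(1).
\end{aligned}
$$
For a given generator $A$, the bounded operators $\dB$, $\dC$, $\dD$ can be prescribed freely, and
$$
  \widehat{\mathfrak D}(\mu)=\dD+z\dC(1-z\dA)^{-1}\dB,\qquad z=\frac{1-\mu}{1+\mu}.
$$
The node is minimal if and only if the ranges of the operators $\dA^n\dB$, $n\ge0$, span a dense subspace and the operators $\dC\dA^n$ have trivial common kernel. It is passive if and only if $\sbm{\dA&\dB\\\dC&\dD}$ is a contraction, and conservative if and only if this matrix is unitary.

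A passive node is well-posed, and its semigroup is contractive. The transfer function of a conservative node is unitary on $i\R\cap\res A$. It is bi-inner, i.e., unitary a.e.\ on $i\R$, if the semigroup is strongly bi-stable \cite[Sects.\ III.9 and VI.3]{SzNF}.

\subsection{The two models and the past/future map}

Let $T_1$ and $T_2$ be strongly continuous contraction semigroups on Hilbert spaces. An \emph{intertwiner} is a bounded operator $G$ with $GT_1(t)=T_2(t)G$ for $t\ge0$. Equivalently, $G$ intertwines the resolvents on $\cplus$, or the Cayley transforms.

Subscripts $c$ and $o$ refer to the two models of \cite{BKSZ}. Both are passive realizations of $\varphi$, the first is controllable, and the second is observable. By \cite[Thm 5.3]{BKSZ},
\begin{equation}\label{eq:Aores}
  \big((\mu-A_o)^{-1}x\big)(\nu)=\frac{x(\nu)-x(\mu)}{\mu-\nu},\qquad x\in\cH_o,\ \mu,\nu\in\cplus .
\end{equation}
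The next result is contained in \cite[Thm 2.4, Prop.\ 2.6 and Thm 2.8]{BKS}.

\begin{thm}\label{T:pastfuture}
There is a contraction $\Gamma:\cH_c\to\cH_o$ such that
\begin{equation}\label{eq:Gamma}
  \big(\Gamma K_c(\cdot,\overline\lambda)u\big)(\nu)=\frac{\varphi(\lambda)-\varphi(\nu)}{\nu-\lambda}\,u,\qquad\lambda,\nu\in\cplus,\ u\in\cU .
\end{equation}
It satisfies
\begin{equation}\label{eq:Gammaint}
  \Gamma\dA_c=\dA_o\Gamma,\qquad\Gamma\dB_c=\dB_o,\qquad\dC_o\Gamma=\dC_c .
\end{equation}
For every passive realization of $\varphi$ with state space $\cX$, there are intertwiners $\mathfrak B:\cH_c\to\cX$ and $\mathfrak C:\cX\to\cH_o$ with $\Gamma=\mathfrak C\mathfrak B$.
\end{thm}

In particular, every passive realization of $\varphi$ satisfies
\begin{equation}\label{eq:Ffactor}
  F(\mu)=\mathfrak C(\mu-A)^{-1}\mathfrak B\quad(\mu\in\cplus),\qquad
  \Gamma T_c(t)=\mathfrak C\,T(t)\,\mathfrak B\quad(t\ge0).
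\end{equation}

\section{Realizations between the two models}\label{sec:factor}

We say that an intertwiner $G:\cX_1\to\cX_2$ \emph{factors minimally} through a contraction semigroup $T$ on a Hilbert space $\cX$ if $G=EJ$, where $J:\cX_1\to\cX$ is an intertwiner with dense range and $E:\cX\to\cX_2$ is an injective intertwiner.

\subsection{A passive norm}

The following lemma reduces our task to the construction of semigroups. Its proof runs the two models in parallel and averages their outputs.

\begin{lem}\label{L:passive}
Suppose that $\Gamma$ factors minimally through a contraction semigroup on $\cX$ with generator $A$. Then, for an equivalent Hilbert norm on $\cX$, the operator $A$ is the main operator of a minimal passive realization of $\varphi$.
\end{lem}

\begin{proof}
Write $\Gamma=EJ$, and consider the node with main operator $A$ and
$$
  \dB:=J\dB_c,\qquad\dC:=\dC_oE,\qquad\dD:=\varphi(1).
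$$
We have $\dA^n\dB=J\dA_c^n\dB_c$ and $\dC\dA^n=\dC_o\dA_o^nE$, so the node is minimal. By \eqref{eq:Gammaint}, $\dC\dA^n\dB=\dC_c\dA_c^n\dB_c$, so it realizes $\varphi$.

The quadratic form
$$
  q(\xi,e):=\tfrac12\|\xi\|^2+\tfrac12\|\Gamma\xi+2Ee\|^2+\|e\|^2
$$
is the square of an equivalent Hilbert norm on $\cH_c\oplus\cX$. Hence the quotient norm given by $|x|^2:=\inf\{q(\xi,e)\mid J\xi+e=x\}$ is an equivalent Hilbert norm on $\cX$.

Let $x=J\xi+e$ and $u\in\cU$, and put
$$
  \eta:=\Gamma\xi+2Ee,\qquad\xi':=\dA_c\xi+\dB_cu,\qquad e':=\dA e .
$$
Then $J\xi'+e'=\dA x+\dB u$, and \eqref{eq:Gammaint} gives
$$
\begin{aligned}
  \Gamma\xi'+2Ee'&=\dA_o\eta+\dB_ou,\\
  \dC x+\dD u&=\tfrac12(\dC_c\xi+\dD u)+\tfrac12(\dC_o\eta+\dD u).
\end{aligned}
$$
Both models are passive, and $\|e'\|\le\|e\|$. By convexity of the squared norm on $\cY$, it follows that
$$
  q(\xi',e')+\|\dC x+\dD u\|^2\le q(\xi,e)+\|u\|^2 .
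$$
Taking the infimum over $(\xi,e)$, we get $|\dA x+\dB u|^2+\|\dC x+\dD u\|^2\le|x|^2+\|u\|^2$.
\end{proof}

The resolvent set, the growth bound and strong bi-stability are all unchanged by an equivalent renorming.

\subsection{Removing the spectrum}

We shall use the following observation twice. Let $R_1=(1-A)^{-1}$, and let $R$ be a bounded operator with
\begin{equation}\label{eq:resid}
  R-R_1=(1-\lambda)R_1R=(1-\lambda)RR_1 .
\end{equation}
Then $\lambda\in\res A$. Indeed, these identities give $(\lambda-A)R=1$, and $R(\lambda-A)=1$ on the domain of $A$.

\begin{prop}\label{P:bergman}
Let $G:\cX_1\to\cX_2$ be an intertwiner of contraction semigroups $T_1$ and $T_2$. Suppose that $F_G(\mu):=(\mu-A_2)^{-1}G$ extends holomorphically to a connected open set $\Omega'\supset\cplus$. Then $G$ factors minimally through a contraction semigroup $T$ with $\Omega'\subset\res A$ and $\|T(t)\|\le\|T_2(t)\|$. If $T_2$ is strongly stable, then so is $T$.
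\end{prop}

\begin{proof}
Put $p(\mu):=e^{-|\mu|^2}/(1+\|F_G(\mu)\|^2)$. Let $\cA$ be the Hilbert space of holomorphic functions $f:\Omega'\to\cX_2$ with $\int_{\Omega'}\|f\|^2p\ud a<\infty$. On $\cX_2\oplus\cA$ we have the strongly continuous semigroup
$$
  \widehat T(t)(x,f):=\big(T_2(t)x,\,T_2(t)f(\cdot)\big).
$$
It satisfies $\|\widehat T(t)\|\le\|T_2(t)\|$, and by dominated convergence it is strongly stable if $T_2$ is.

The operator $J\xi:=(G\xi,F_G(\cdot)\xi)$ is bounded from $\cX_1$ to $\cX_2\oplus\cA$. It intertwines $T_1$ with $\widehat T$, because the identity $T_2(t)F_G(\mu)=F_G(\mu)T_1(t)$ extends from $\cplus$ to $\Omega'$. Let $\cX$ be the closure of the range of $J$, let $T:=\widehat T|_\cX$, and let $E(x,f):=x$. Then $G=EJ$. Point evaluations are continuous on $\cA$, so every $(x,f)\in\cX$ satisfies $f(\mu)=(\mu-A_2)^{-1}x$ on $\cplus$. Since $\Omega'$ is connected, $E$ is injective on $\cX$.

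For $\lambda\in\Omega'$ define, on $\cX_2\oplus\cA$,
$$
  R(\lambda)(x,f):=\Big(f(\lambda),\ \mu\mapsto\frac{f(\mu)-f(\lambda)}{\lambda-\mu}\Big).
$$
Constants belong to $\cA$, and point evaluations are locally uniformly bounded. Using the maximum principle in a small disk around $\lambda$, we see that $R(\lambda)$ is bounded, locally uniformly in $\lambda$. It is holomorphic in $\lambda$, since it is so after composition with point evaluations.

For $\lambda\in\cplus$, the resolvent identity, continued in $\mu$, gives $R(\lambda)J=J(\lambda-A_1)^{-1}$. Hence $R(\lambda)|_\cX=(\lambda-A)^{-1}$ for these $\lambda$. By the identity theorem, $R(\lambda)$ leaves $\cX$ invariant and satisfies \eqref{eq:resid} on $\cX$ for every $\lambda\in\Omega'$. Thus $\Omega'\subset\res A$.
\end{proof}

\begin{lem}\label{L:bistable}
Suppose that $F$ extends holomorphically to $\Omega$, and that $\Gamma T_c(t)$ and its adjoint tend strongly to zero as $t\to\infty$. Then $\Gamma$ factors minimally through a strongly bi-stable contraction semigroup with $\Omega\subset\res A$.
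\end{lem}

\begin{proof}
Let $\cX_1$ and $\cX_2$ be the closures of the ranges of $\Gamma^*$ and $\Gamma$. Let $T_1$ be the compression of $T_c$ to $\cX_1$, and let $T_2:=T_o|_{\cX_2}$. By hypothesis, $T_1^*=T_c^*|_{\cX_1}$ and $T_2$ are strongly stable. The orthogonal projection $\cH_c\to\cX_1$ is an intertwiner, so it suffices to factor $\Gamma|_{\cX_1}:\cX_1\to\cX_2$. By the identity theorem, $F(\mu)$ maps into $\cX_2$ for all $\mu\in\Omega$.

Proposition \ref{P:bergman} gives a minimal factorization $\Gamma|_{\cX_1}=E'J'$ through a strongly stable semigroup $T'$ on a space $\cX'$, with $\Omega\subset\res{A'}$. The function
$$
  (\mu-A_1^*)^{-1}J'^*=J'^*(\mu-A'^*)^{-1}
$$
extends to the complex conjugate of $\Omega$. Apply the proposition to $J'^*$ and take adjoints. We find that $J'$ factors minimally through a semigroup $T''$ on a space $\cX''$, where $T''^*$ is strongly stable and $\Omega\subset\res{A''}$.

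We may regard $\cX''$ as a densely and continuously embedded subspace of $\cX'$, on which $T''$ and $T'$ agree. Their resolvents then agree on $\cplus$, hence on $\Omega$. Let $\cX:=[\cX'',\cX']_{1/2}$ be the interpolation Hilbert space \cite[Ch.\ 1]{LM}. By interpolation and the density of $\cX''$ in $\cX$, the semigroup $T'$ restricts to a strongly continuous contraction semigroup $T$ on $\cX$. The resolvents also interpolate, so $\Omega\subset\res A$ by \eqref{eq:resid}. For $x\in\cX''$ we have
$$
  \|T(t)x\|_\cX^2\le\|T''(t)x\|_{\cX''}\|T'(t)x\|_{\cX'}\to0,
$$
so $T$ is strongly stable. The dual of $\cX$ is the midpoint space of the dual couple, and the same argument shows that $T^*$ is strongly stable. Finally, $\Gamma$ factors minimally through $T$, because $\cX''\subset\cX\subset\cX'$ with dense inclusions.
\end{proof}

\section{Continuation across the imaginary axis}\label{sec:continuation}

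In this section $\Omega$ is not assumed to be attainable.

\subsection{The action of $F$ on kernel functions}

Consider finite sums
\begin{equation}\label{eq:sums}
  \xi=\sum_jK_c(\cdot,\overline{\lambda_j})u_j\in\cH_c,\qquad\eta=\sum_kK_o(\cdot,\nu_k)y_k\in\cH_o,
\end{equation}
where $\lambda_j,\nu_k\in\cplus$. By \eqref{eq:Aores} and \eqref{eq:Gamma}, for $\mu\in\cplus$ the number $(F(\mu)\xi,\eta)$ equals
$$
  b_{\xi,\eta}(\mu):=\sum_{j,k}\big(\varphi[\lambda_j,\mu,\nu_k]u_j,y_k\big),
$$
where $\varphi[\cdot,\cdot,\cdot]$ is the second divided difference. The function $b_{\xi,\eta}$ is holomorphic on all of $\Omega$. By the identity theorem it depends only on $\xi$ and $\eta$, and it does so sesquilinearly. Let $\beta(\mu)\in[0,\infty]$ be the supremum of $|b_{\xi,\eta}(\mu)|$ over sums \eqref{eq:sums} of norm at most one.

Such sums are dense. Hence $F$ extends holomorphically to $\Omega$ if and only if $\beta$ is locally bounded there, and in that case $\beta=\|F\|$. On $\cplus$ we have $\beta(\mu)\le1/\re\mu$. On the other side of the axis we have the following two-sided estimate.

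\begin{prop}\label{P:compare}
For every $\mu\in\Omega_-$,
$$
  2|\re\mu|\,\beta(\mu)\le r(\mu)+2\qquad\text{and}\qquad r(\mu)\le2|\re\mu|\,\beta(\mu)+4 .
$$
\end{prop}

\begin{proof}
With the sums \eqref{eq:sums} we associate
\begin{equation}\label{eq:vw}
\begin{aligned}
  v_0(s)&:=\sum_j\frac1{\lambda_j-s}\bbm{u_j\\\varphi(\lambda_j)u_j}\in H^2_-,\\
  w_0(s)&:=\sum_k\frac1{s+\overline{\nu_k}}\bbm{\varphi(\nu_k)^*y_k\\y_k}\in H^2_+ .
\end{aligned}
\end{equation}
For sums with a single term, we have on $i\R$
$$
  Wv_0=\frac1{\lambda-s}\bbm{1-\varphi^\#(s)\varphi(\lambda)\\\varphi(\lambda)-\varphi(s)}u,\qquad
  Ww_0=\frac1{s+\overline\nu}\bbm{\varphi(\nu)^*-\varphi^\#(s)\\1-\varphi(s)\varphi(\nu)^*}y .
$$
Consequently, for arbitrary sums,
\begin{equation}\label{eq:split}
  Wv_0,\ Ww_0\in H^2(\cminus;\cU)\oplus H^2(\cplus;\cY).
\end{equation}
Pair these expressions with the terms in \eqref{eq:vw}, and use the reproducing property in $H^2_\mp$. The result is the Gram matrices of the kernels \eqref{eq:kernels}, so
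\begin{equation}\label{eq:norms}
  \|v_0\|_W=\|\xi\|,\qquad\|w_0\|_W=\|\eta\| .
\end{equation}

For $v\in H^2_-$ and $w\in H^2_+$, put $\rho_{v,w}(s):=\big(W(s)v(s),w(-\overline s)\big)$. This function is defined on $\Omega_-$ and a.e.\ on $i\R$. Its norm in $L^1(i\R,\mathrm d\omega/2\pi)$ is at most $\|v\|_W\|w\|_W$. For sums with a single term,
$$
\begin{aligned}
  \rho_{v_0,w_0}(s)&=\frac{\big([\varphi(\nu)+\varphi(\lambda)-\varphi(s)-\varphi(\nu)\varphi^\#(s)\varphi(\lambda)]u,y\big)}{(\lambda-s)(\nu-s)},\\
  b_{\xi,\eta}(s)&=\frac{\big([\varphi(s)-\ell(s)]u,y\big)}{(\lambda-s)(\nu-s)} .
\end{aligned}
$$
Here $\ell$ is the polynomial of degree at most one which interpolates $\varphi$ at $\lambda$ and $\nu$, counted with multiplicity. The term $\varphi(s)$ cancels when the two lines are added. Therefore, for arbitrary sums, there is an $h\in H^2_-$ such that $\rho_{v_0,w_0}+b_{\xi,\eta}=h$, both on $\Omega_-$ and a.e.\ on $i\R$. Since $b_{\xi,\eta}\in H^2_+$, Cauchy's formula for $h$ gives
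$$
  b_{\xi,\eta}(\mu)+\rho_{v_0,w_0}(\mu)=\frac1{2\pi}\int_\R\frac{\rho_{v_0,w_0}(i\omega)}{i\omega-\mu}\ud\omega,\qquad\mu\in\Omega_- .
$$
By \eqref{eq:norms}, we obtain
\begin{equation}\label{eq:jump}
  \big|b_{\xi,\eta}(\mu)+\rho_{v_0,w_0}(\mu)\big|\le\frac{\|\xi\|\,\|\eta\|}{|\re\mu|},
\end{equation}
and the first inequality follows.

For the second, it suffices to test \eqref{eq:rdef} on finite sums of Cauchy kernels. These can be written as $v=v_0+\sbm{0\\f}$ and $w=w_0+\sbm{g\\0}$, with $v_0,w_0$ as in \eqref{eq:vw}, $f\in H^2_-$ and $g\in H^2_+$. By \eqref{eq:split},
$$
  \|v\|_W^2=\|v_0\|_W^2+\|f\|_2^2,\qquad\|w\|_W^2=\|w_0\|_W^2+\|g\|_2^2 .
$$
Put $f':=\bbm{1&-\varphi^\#}v_0\in H^2_-$ and $g':=\bbm{-\varphi&1}w\in H^2_+$. On $i\R$ we have
\begin{equation}\label{eq:rows}
  \bbm{1&-\varphi^*}^*\bbm{1&-\varphi^*}\le W,\qquad\bbm{-\varphi&1}^*\bbm{-\varphi&1}\le W,
\end{equation}
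so $\|f'\|_2\le\|v\|_W$ and $\|g'\|_2\le\|w\|_W$. Moreover,
$$
  \rho_{v,w}(\mu)=\rho_{v_0,w_0}(\mu)+\big(f(\mu),g'(-\overline\mu)\big)+\big(f'(\mu),g(-\overline\mu)\big).
$$
Each of the last two terms has modulus at most $\|v\|_W\|w\|_W/(2|\re\mu|)$. Estimating the first term by \eqref{eq:jump} completes the proof.
\end{proof}

This bound for $\beta$ blows up at the imaginary axis, and our bounds for $r$ will have further singularities. Averaging the logarithm removes them all.

\begin{lem}\label{L:average}
Let $g\ge0$ be locally area integrable on $\Omega$, and suppose that $r\le e^g$ a.e.\ on $\Omega_-$. Then $F$ extends holomorphically to $\Omega$. For every closed disk $D\subset\Omega$ with centre $\mu_0$,
\begin{equation}\label{eq:average}
  \log\|F(\mu_0)\|\le\frac1{a(D)}\int_D\Big(g(\mu)+\log\frac2{|\re\mu|}\Big)\ud a(\mu).
\end{equation}
\end{lem}

\begin{proof}
By Proposition \ref{P:compare}, $\beta(\mu)\le2e^{g(\mu)}/|\re\mu|$ a.e.\ on $\Omega$. The functions $\log|b_{\xi,\eta}|$ are subharmonic on $\Omega$. The sub-mean value inequality therefore gives \eqref{eq:average} with $\beta(\mu_0)$ in place of $\|F(\mu_0)\|$. The integrand is locally integrable, so $\beta$ is locally bounded.
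\end{proof}

We shall combine this lemma with a standard fact:
\begin{equation}\label{eq:logint}
  0\not\equiv f\in H^\infty(\C^\pm)\ \Longrightarrow\ \log|f|\text{ is area integrable on bounded sets in }\C^\pm .
\end{equation}
Indeed, on the unit disk the circular means of $\big|\log|f|\big|$ stay bounded near the boundary, and the Cayley map is bi-Lipschitz on bounded sets.

\subsection{Estimates from factorizations of the weight}

\begin{lem}\label{L:factor}
Let $\cE_\pm$ be separable Hilbert spaces, and suppose that the functions $G_\pm\in H^\infty(\C^\pm;\cB(\cU\oplus\cY,\cE_\pm))$ satisfy $G_\pm^*G_\pm\le W$ a.e.\ on $i\R$. Let $\mu\in\Omega_-$, and let $S\in\cB(\cE_-,\cE_+)$ satisfy
$$
  W(\mu)=G_+^\#(\mu)\,S\,G_-(\mu).
$$
Then $r(\mu)\le\|S\|$. Equality holds if $G_\pm^*G_\pm=W$ a.e.\ and $G_\pm H^2_\pm$ is dense in $H^2(\C^\pm;\cE_\pm)$ for both signs.
\end{lem}

\begin{proof}
We have $\rho_{v,w}(\mu)=\big(S(G_-v)(\mu),(G_+w)(-\overline\mu)\big)$, where $\|G_-v\|_2\le\|v\|_W$ and $\|G_+w\|_2\le\|w\|_W$. This gives the inequality. Under the additional assumptions these norms are equal, and $G_-v$ and $G_+w$ can approximate arbitrary kernel functions at $\mu$ and $-\overline\mu$.
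\end{proof}

\begin{cor}\label{C:rbounds}
The following claims are true for $\mu\in\Omega_-$:
\begin{enumerate}
\item We have $r(\mu)\ge\|\varphi(\mu)\|$, with equality if $\varphi$ is unitary on $\Omega_0$.
\item If \eqref{eq:szego} holds and $\theta$ is a scalar outer function with $|\theta|^2=1-\|\varphi\|$ on $i\R$, then
$$
  r(\mu)\le\frac{2+\|\varphi(\mu)\|}{|\theta^\#(\mu)|^2}.
$$
\end{enumerate}
\end{cor}

\begin{proof}
The lower bound follows on taking $v(s)=\sbm{u\\0}/(s+\overline\mu)$ and $w(s)=\sbm{0\\y}/(s-\mu)$ in \eqref{eq:rdef}.

Every component of $\Omega_-$ contains a half-disk centred on $\Omega_0$. To see this, follow a path in $\Omega$ from the component to $\cplus$ until it first meets $i\R$. Hence, if $\varphi$ is unitary on $\Omega_0$, then $\varphi^\#\varphi=1$ and $\varphi\varphi^\#=1$ throughout $\Omega_-$. By \eqref{eq:rows}, Lemma \ref{L:factor} applies with $G_+=\bbm{-\varphi&1}$, $G_-=\bbm{1&-\varphi^\#}$ and $S=-\varphi(\mu)$.

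For the second claim, note that $W\ge1-\|\varphi\|$ on $i\R$. Take $G_+=\theta\cdot1$, $G_-=\theta^\#\cdot1$ and $S=W(\mu)/\theta^\#(\mu)^2$.
\end{proof}

If $\psi$ and $\chi$ satisfy \eqref{eq:minorants}, we put
\begin{equation}\label{eq:Gpm}
  G_+:=\bbm{\psi&0\\-\varphi&1},\qquad G_-:=\bbm{1&-\varphi^\#\\0&\chi^\#}.
\end{equation}
Then $G_\pm^*G_\pm\le W$ on $i\R$, with equality wherever there is equality in \eqref{eq:minorants}.

\begin{prop}\label{P:matrix}
Let $\cU$ and $\cY$ be finite-dimensional, and suppose that \eqref{eq:minorants} holds, with equality a.e.\ on $\Omega_0$. Then there is a scalar function $d\in H^\infty(\cminus)$, $d\not\equiv0$, such that
$$
  r(\mu)\le\frac{2+\|\varphi(\mu)\|}{|d(\mu)|}\qquad\text{whenever }\mu\in\Omega_-\text{ and }d(\mu)\ne0 .
$$
\end{prop}

\begin{proof}
Let $G$ be either of the functions \eqref{eq:Gpm}, and let $k$ be its maximal rank in the half-plane where it is defined. Choose constant operators $L$, defined on $\C^k$, and $P$, with values in $\C^k$, such that $\Delta:=\det(PGL)\not\equiv0$. Put $G^\dagger:=L(PGL)^{-1}P$. By Cramer's rule, $\Delta G^\dagger$ is bounded and holomorphic. Where $\Delta\ne0$, the ranges of $G$ and $GL$ coincide, and so $GG^\dagger G=G$. This identity passes to boundary values a.e. We write $\Delta_\pm$ and $G_\pm^\dagger$ for the objects belonging to $G_\pm$.

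Almost everywhere on $\Omega_0$ we have $W=G_\pm^*G_\pm$, and hence $W=WG_\pm^\dagger G_\pm$. Taking the adjoint of one of these two identities, we get
\begin{equation}\label{eq:WS}
  W=G_+^\#\,S\,G_-,\qquad S:=(G_+^\dagger)^\#\,W\,G_-^\dagger,
\end{equation}
a.e.\ on $\Omega_0$. After multiplication by $\Delta_+^\#\Delta_-$, both sides are holomorphic on $\Omega_-$ and bounded near each point of $\Omega_0$. Every component of $\Omega_-$ contains a half-disk centred on $\Omega_0$. By boundary uniqueness, \eqref{eq:WS} therefore holds on $\Omega_-$ off the zeros of $\Delta_+^\#\Delta_-$. Lemma \ref{L:factor} now gives the claim, with $d$ a constant multiple of $\Delta_+^\#\Delta_-$.
\end{proof}

\section{Spectrally minimal realizations}\label{sec:minimal}

\begin{proof}[Proof of Theorem \ref{T:general}]
Condition 1 implies 3 by \eqref{eq:Ffactor}. Condition 3 implies 2 by Proposition \ref{P:bergman}, applied to $\Gamma$, and Lemma \ref{L:passive}. Clearly 2 implies 1. Next, 3 implies 4 by Proposition \ref{P:compare}, and 4 implies 3 by Lemma \ref{L:average}.

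Assume 2, and let $\mathbf S=\sbm{\dA&\dB\\\dC&\dD}$ be the Cayley transform of the realization. The Julia operator
$$
  \bbm{\mathbf S&(1-\mathbf S\mathbf S^*)^{1/2}\\(1-\mathbf S^*\mathbf S)^{1/2}&-\mathbf S^*}
$$
is unitary. It defines a conservative node with the same main operator $A$ and with larger, still separable, input and output spaces. The transfer function $\Theta$ of this node satisfies 5.

Conversely, assume 5. By Corollary \ref{C:rbounds}.1, applied to $\Theta$, condition 4 holds for $\Theta$. Thus $\Theta$ has a passive realization with $\Omega\subset\res A$. Setting the additional input to zero and discarding the additional output, we obtain 1.

Finally, suppose also that \eqref{eq:minorants} holds with equality a.e.\ on $i\R$. By \cite{AS08}, $\varphi$ then has some strongly bi-stable passive realization. By \eqref{eq:Ffactor}, $\Gamma T_c(t)$ and its adjoint tend strongly to zero. Lemmas \ref{L:bistable} and \ref{L:passive} give a strongly bi-stable realization as in 2. The function $\Theta$ constructed from it is bi-inner.
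\end{proof}

\begin{proof}[Proof of Theorem \ref{T:szego}]
1. By Corollary \ref{C:rbounds}.2 and \eqref{eq:logint}, Lemma \ref{L:average} applies, and so $F$ extends to $\Omega$. On $i\R$, both $1-\varphi^*\varphi$ and $1-\varphi\varphi^*$ dominate the scalar function $1-\|\varphi\|$. By \eqref{eq:szego} and the factorization theorem of Devinatz \cite[Sect.\ V.7]{SzNF}, we can satisfy \eqref{eq:minorants} with equality a.e.\ on $i\R$. The claim now follows from Theorem \ref{T:general}.

2. If $\Omega$ is attainable, let $\psi$ and $\chi$ be the lower left and upper right corners of $\Theta$ in Theorem \ref{T:general}.5. The converse follows from Proposition \ref{P:matrix}, \eqref{eq:logint}, Lemma \ref{L:average} and Theorem \ref{T:general}.

3. Sufficiency is contained in the first claim. Let $\Omega$ be attainable, and take $\psi$ as in the second claim. Then $\psi(i\omega)$ is injective for a.e.\ $\omega$ near $\omega_0$. Hence there is a co-isometry $P$ onto $\cU$ with $\det(P\psi)\not\equiv0$. Almost everywhere on $i\R$,
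$$
  |\det(P\psi)|^2\le\det(1-\varphi^*\varphi)\le1-\|\varphi\|^2\le2\big(1-\|\varphi\|\big).
$$
Since $\det(P\psi)$ is a nonzero $H^\infty$ function, \eqref{eq:szego} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:kalman}]
1. Apply Theorem \ref{T:szego}.1 with $\Omega$ equal to the complement of the set of poles. A pole $\mu_0$ is then an isolated point of the spectrum. Let $P$ be its Riesz projection, and define bounded operators
$$
  A_0:=A|_{P\cX},\qquad B_0:=(1-A_0)P(1-A|_\cX)^{-1}B,\qquad C_0:=C|_{P\cX} .
$$
The formula $\varphi(\mu)=\varphi(1)+(1-\mu)C(\mu-A)^{-1}(1-A|_\cX)^{-1}B$ shows that $C_0(\mu-A_0)^{-1}B_0$ is the principal part of $\varphi$ at $\mu_0$. The triple $(A_0,B_0,C_0)$ inherits controllability and observability. Hence $\dim P\cX$ equals the rank of the Hankel matrix $[C_0A_0^{j+k}B_0]$, which is the McMillan degree of the principal part.

2. For small $c>0$, the function $\mu\mapsto c\,G(\mu+\alpha)$ has supremum norm less than one on $\cplus$, so Theorem \ref{T:szego}.1 applies to it. Dividing the output by $c$ and replacing $A$ by $A+\alpha$ preserves minimality and well-posedness.
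\end{proof}

\section{The optimal rate of decay}\label{sec:decay}

Here we need uniform bounds for $r$ on strips. For matrix functions satisfying \eqref{eq:szego}, the function $r$ can be computed exactly.

\begin{prop}\label{P:rformula}
Let $\cU$ and $\cY$ be finite-dimensional, and assume \eqref{eq:szego}. Let $\psi$ and $\chi$ be square matrix functions which give equality in \eqref{eq:minorants} a.e.\ on $i\R$, with $\psi$ outer on $\cplus$ and $\chi^\#$ outer on $\cminus$. Then $r=\|S\|$ on $\Omega_-$, where
$$
  S:=\bbm{(\psi^\#)^{-1}(1-\varphi^\#\varphi)&(\psi^\#)^{-1}\varphi^\#(1-\varphi\varphi^\#)(\chi^\#)^{-1}\\[2pt]-\varphi&(1-\varphi\varphi^\#)(\chi^\#)^{-1}} .
$$
In the scalar case, with $\chi=\psi$, we have $\det S=(1-\varphi\varphi^\#)/(\psi^\#)^2$.
\end{prop}

\begin{proof}
With $G_\pm$ as in \eqref{eq:Gpm}, multiplication gives $G_+^\#SG_-=W$. The functions $G_\pm$ are triangular with outer diagonal entries, so the equality case of Lemma \ref{L:factor} applies. The determinant is a direct computation.
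\end{proof}

\begin{proof}[Proof of Theorem \ref{T:decay}]
Let $\delta$ be the supremum described in the first claim. Suppose that a passive realization has $\|T(t)\|=O(e^{-\varepsilon t})$, and let $0<\varepsilon'<\varepsilon$. By \eqref{eq:Ffactor}, $F$ is holomorphic and bounded on $\C_{-\varepsilon'}$. Proposition \ref{P:compare} then bounds $r$ on the corresponding strip. Thus $\delta(\varphi)\le\delta$.

The set $\C_{-\delta}$ is attainable by Theorem \ref{T:general}. To prove the first two claims, we let $\Omega\supset\C_{-\delta}$ be any attainable set, and we construct a minimal passive realization with $\Omega\subset\res A$ and growth bound at most $-\delta$. For $\delta=0$ this is Theorem \ref{T:general}, so assume that $\delta>0$.

\emph{Step 1: Decay of $\Gamma T_c(t)$.} Let $0<\varepsilon<\delta$. Apply \eqref{eq:average} on a slightly larger half-plane, with constant $g$ and disks of a fixed radius. This shows that $F$ is bounded on $\C_{-\varepsilon}$. With $\kappa:=\varepsilon+1$, the resolvent identity gives
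$$
  F(\mu)\xi=\big(\Gamma+\kappa F(\mu)\big)(\mu+\kappa-A_c)^{-1}\xi,\qquad\mu\in\C_{-\varepsilon},\ \xi\in\cH_c .
$$
The factor $(\mu+\kappa-A_c)^{-1}\xi$ lies in $H^2(\C_{-\varepsilon};\cH_c)$, with norm at most $\|\xi\|$. On $\cplus$, the function $F(\cdot)\xi$ is the Laplace transform of $\Gamma T_c(\cdot)\xi$. By the Paley-Wiener theorem,
$$
  \int_0^\infty e^{2\varepsilon t}\|\Gamma T_c(t)\xi\|^2\ud t\le\mathrm{const}\cdot\|\xi\|^2 .
$$
Since $\|\Gamma T_c(t)\xi\|=\|T_o(t)\Gamma\xi\|$ is nonincreasing, we obtain
\begin{equation}\label{eq:decay1}
  \|\Gamma T_c(t)\|\le M_\varepsilon e^{-\varepsilon t},\qquad t\ge0,\ 0<\varepsilon<\delta .
\end{equation}

\emph{Step 2: Decay of $F(\mu)T_c(t)$.} The following identities hold on $\cplus$, and by continuation on the sets indicated:
$$
\begin{aligned}
  F(\mu)T_c(t)&=\int_0^\infty e^{-\mu\tau}\,\Gamma T_c(t+\tau)\ud\tau,&&\mu\in\C_{-\delta},\\
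  F(\mu)T_c(t)&=e^{\mu t}F(\mu)-\int_0^te^{\mu(t-\tau)}\,\Gamma T_c(\tau)\ud\tau,&\quad&\mu\in\Omega .
\end{aligned}
$$
Use the first if $\re\mu\ge-\varepsilon$ and the second otherwise, together with \eqref{eq:decay1} for an exponent in $(\varepsilon,\delta)$. After increasing $M_\varepsilon$, we get
\begin{equation}\label{eq:decay2}
  \|F(\mu)T_c(t)\|\le M_\varepsilon\big(1+\|F(\mu)\|\big)e^{-\varepsilon t},\qquad\mu\in\Omega,\ t\ge0 .
\end{equation}

\emph{Step 3: A semigroup with the required growth bound.} Choose positive numbers $\varepsilon_n$ increasing strictly to $\delta$. Choose $c_n>0$ so small that
$$
  m(t):=\sum_nc_ne^{2\varepsilon_nt}<\infty\quad(t\ge0)\qquad\text{and}\qquad\sum_n\frac{c_nM_{\varepsilon_{n+1}}^2}{\varepsilon_{n+1}-\varepsilon_n}<\infty .
$$
By \eqref{eq:decay1}, the operator $G\xi:=(\Gamma\xi,\Gamma T_c(\cdot)\xi)$ is bounded from $\cH_c$ to
$$
  \cH_o\oplus L^2\big((0,\infty),m\ud t;\cH_o\big).
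$$
Let $\cX_2$ be the closure of its range. Its elements have the form $(x,T_o(\cdot)x)$, and $T_o$, acting pointwise, restricts to a contraction semigroup $T_2$ on it. Thus $\Gamma$ factors minimally through $T_2$, the first factor being $G$.

Fix $k$. The terms of $m$ with $n<k$ are dominated by a multiple of the $k$th term. Hence $m(\tau)\le N_ke^{-2\varepsilon_kt}m(\tau+t)$ for all $\tau,t\ge0$ and some constant $N_k$. Writing $I:=\int_0^\infty m(\tau)\|T_o(\tau)x\|^2\ud\tau$, we obtain
$$
\begin{aligned}
  \int_0^\infty m(\tau)\|T_o(\tau+t)x\|^2\ud\tau&\le N_ke^{-2\varepsilon_kt}I,\\
  \|T_o(t)x\|^2\int_0^tm(\tau)\ud\tau&\le I .
\end{aligned}
$$
Therefore $\|T_2(t)\|=O(e^{-\varepsilon_kt})$ for every $k$, and the growth bound of $T_2$ is at most $-\delta$.

\emph{Step 4: The realization.} By \eqref{eq:decay2} and the choice of $c_n$, the operators
$$
  \xi\mapsto\big(F(\mu)\xi,\,F(\mu)T_c(\cdot)\xi\big)
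$$
form a locally bounded family on $\Omega$. The family is holomorphic, since it is so when tested against functions of compact support in $t$. On $\cplus$ it equals $G(\mu-A_c)^{-1}=(\mu-A_2)^{-1}G$, so it maps into $\cX_2$ for every $\mu\in\Omega$. By Proposition \ref{P:bergman}, $G$, and hence $\Gamma$, factors minimally through a semigroup $T$ with $\Omega\subset\res A$ and $\|T(t)\|\le\|T_2(t)\|$. Lemma \ref{L:passive} completes the proof of the first two claims.

The third claim follows from the first and Corollary \ref{C:rbounds}, because $|\theta^\#|^2\ge1-\|\varphi\|_\infty$ on $\cminus$.

For the fourth claim, let $\varphi$ be scalar and holomorphic on $\C_{-\varepsilon}$. We show that $r$ is bounded on the strip if and only if $\varphi$ is bounded there and \eqref{eq:scalardecay} holds. Suppose first that \eqref{eq:szego} holds, so that $r=\|S\|$ by Proposition \ref{P:rformula}. If $S$ is bounded, then so are its entry $-\varphi$ and its determinant, which gives \eqref{eq:scalardecay}. Conversely, these two bounds control all four entries of $S$, because $|\varphi^\#|\le1$ and $|\psi^\#|\le1$ on $\cminus$.

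If \eqref{eq:szego} fails, then \eqref{eq:scalardecay} means that $|\varphi|=1$ on $i\R$. This is necessary for $r$ to be bounded, by Theorems \ref{T:general} and \ref{T:szego}.3. When it holds, $r=|\varphi|$ by Corollary \ref{C:rbounds}.1.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that passivity can force spectrum where the transfer function has no singularity at all.

\begin{ex}\label{ex:gauss}
Let $\varphi_0$ be a scalar outer function with $|\varphi_0(i\omega)|^2=1-\frac12e^{-\omega^2}$. Then $2^{-1/2}\le|\varphi_0|\le1$ on $\cplus$. The formula
$$
  \varphi_0(\mu):=\frac{1-\frac12e^{\mu^2}}{\varphi_0^\#(\mu)},\qquad\mu\in\cminus,
$$
gives the same boundary values on $i\R$. By Morera's theorem $\varphi_0$ is therefore entire, and it is bounded on every right half-plane. Condition \eqref{eq:szego} fails, while $|\varphi_0|<1$ on $i\R$. Apply Theorem \ref{T:szego}.3 to the union of $\cplus$ and a small disk centred on $i\R$. It follows that the spectrum of \emph{every} passive realization of $\varphi_0$ contains the whole imaginary axis.

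In contrast, for each $0<c<1$, Theorem \ref{T:decay} gives a minimal passive realization of $c\varphi_0$ with growth bound $-\infty$, and hence with empty spectrum.
\end{ex}

Next we show that \eqref{eq:szego}, which settles the spectral question, does not settle the question of decay.

\begin{ex}\label{ex:nodecay}
The function
$$
  Q(\mu):=\sum_{n\ge1}\frac n{1+\mu-i4^n}
$$
is holomorphic with positive real part on $\C_{-1}$. On $\cplus$ its real part is the Poisson integral of its boundary values, by monotone convergence. Hence $\psi:=\frac12e^{-Q}$ is outer. Let $\varphi$ be outer with $|\varphi|^2=1-|\psi|^2$ on $i\R$. As above, the formula $\varphi=(1-\psi\psi^\#)/\varphi^\#$ extends $\varphi$ boundedly to $\C_{-1}$. Condition \eqref{eq:szego} holds, so $\varphi$ has a minimal passive realization with spectrum in $\re\mu\le-1$.

Fix $0<\sigma<1$, and let $\mu_n:=-\sigma+i(4^n+2)$. The function $x\mapsto x/(x^2+y^2)$ increases strictly on $(0,2)$ when $|y|\ge2$. Comparing the series term by term, we get
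$$
\begin{aligned}
  \log\frac{|1-\varphi\varphi^\#|}{|\psi^\#|^2}(\mu_n)&=\re Q(-\overline{\mu_n})-\re Q(\mu_n)\\
  &\ge n\left(\frac{1+\sigma}{(1+\sigma)^2+4}-\frac{1-\sigma}{(1-\sigma)^2+4}\right)\to\infty .
\end{aligned}
$$
Thus \eqref{eq:scalardecay} fails on every strip, and no passive realization of $\varphi$ is exponentially stable.
\end{ex}

Finally, the assumption on the dimensions in Theorem \ref{T:szego}.2 cannot be dropped.

\begin{ex}\label{ex:diag}
Let $0<c_n<1$ increase to $1$, and put $\varphi:=\operatorname{diag}(c_n\varphi_0)$ on $\ell^2$, with $\varphi_0$ as in Example \ref{ex:gauss}. This is an entire function in the Schur class. Let $\psi_n$ be outer with $|\psi_n|^2=1-c_n^2|\varphi_0|^2$ on $i\R$. Then $\psi=\chi:=\operatorname{diag}(\psi_n)$ gives equality in \eqref{eq:minorants} on the whole axis.

Since \eqref{eq:szego} fails for $\varphi_0$, monotone convergence shows that $\psi_n\to0$ on $\cplus$. Test \eqref{eq:rdef} on the $n$th coordinate, and use Proposition \ref{P:rformula}. For every $\mu\in\cminus$, we get
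$$
  r(\mu)^2\ge\frac{\big|1-c_n^2\big(1-\tfrac12e^{\mu^2}\big)\big|}{|\psi_n^\#(\mu)|^2}\to\infty\qquad(n\to\infty).
$$
By Theorem \ref{T:general}, the only attainable set is $\cplus$.
\end{ex}

\section{Final remarks}

Taken separately, the two de Branges-Rovnyak models may say nothing about the singularities of $\varphi$. Theorems \ref{T:general} and \ref{T:decay} show that the map $\Gamma$ between them determines both the attainable resolvent sets and the best rate of decay. For scalar $\varphi$ the outcome is summarized below, with $\psi$ as in Theorem \ref{T:decay}.4.

\begin{center}\small
\begin{tabular}{p{2.5cm}|p{3.1cm}|p{5cm}}
Type of $\varphi$&Attainable $\Omega$&Exponentially stable passive realization\\\hline
inner&all&exists if and only if $\varphi$ extends boundedly to some $\C_{-\varepsilon}$, $\varepsilon>0$\\[2pt]
\eqref{eq:szego} holds&all&exists if and only if $\varphi$ extends boundedly to some $\C_{-\varepsilon}$, $\varepsilon>0$, and \eqref{eq:scalardecay} holds\\[2pt]
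neither&those with $|\varphi|=1$ on $\Omega_0$&does not exist
\end{tabular}
\end{center}

The realizations constructed here are not canonical. They depend on the weights $p$ and $m$, and on the choice of $\Omega$, for instance on the position of branch cuts. For a maximal attainable $\Omega$, the spectrum lies between $\partial\Omega$ and $\C\setminus\Omega$. It is thus determined exactly when $\C\setminus\Omega$ has empty interior, and we make no claim about interior points of that set. The additional input and output spaces of $\Theta$ are allowed to be infinite-dimensional, also for scalar $\varphi$. This cannot be avoided in general, since every entry of a finite bi-inner matrix function has a pseudocontinuation.

\end{document}
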